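\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}
\title{The quantum query complexity of learning\\ bounded dependence between two labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With purified quantum access, independence of a distribution on $[n]\times[n]$ can be tested at fixed accuracy in $\widetilde O(n^{2/3})$ queries. We show that the same power of $n$ suffices to learn the dependence. If the $\chi^2$-divergence of $p$ from the product of its unknown marginals is bounded by a constant, then $p$ can be learned up to relabeling, within any fixed cut distance $\epsilon$, using
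\[
n^{2/3}(\log n)^{O(\log(1/\epsilon))}
\]
queries. Classical algorithms need $\Omega(n)$ samples. We obtain estimators of the same cost for the $\alpha$-mixing coefficient, for the maximal correlation when the density ratio is bounded, and for the mutual information when the rank is bounded. For every sufficiently small fixed $\epsilon$, we prove that each of these tasks requires $n^{2/3}(\log n)^{\Omega(\log(1/\epsilon))}$ queries. Thus the power of $n$ is optimal, and so is the order of the exponent of the logarithm. If the divergence is unrestricted, estimating the mixing coefficient requires $\Omega(n)$ queries. All bounds count queries only.
\end{abstract}

\section{Introduction}

Let $(I,J)$ have an unknown distribution $p$ on $[n]\times[m]$, where $2\le m\le n$, and let $p_I,p_J$ be its marginals. After labels of mass zero are discarded, the dependence between $I$ and $J$ is described by the \emph{dependence kernel}
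\[
W(i,j)=\frac{p_{ij}}{p_I(i)p_J(j)}.
\]
Xiong~\cite{xiong} recently showed that $\widetilde O(\sqrt n+(nm)^{1/3})$ quantum queries decide, at fixed accuracy, whether $W\equiv1$. A rejection does not say how strong the dependence is or what form it takes. One would like to know, for example, how well a function of $I$ can be correlated with a function of $J$, or which latent classes explain the table.

On a square domain the standard quantum methods give no polynomial speedup for these questions. Estimating one typical entry of $W$ by amplitude estimation already costs order $n$ queries, and $O(n)$ classical samples approximate the masses of all rectangles. We show that the exponent $2/3$ is nevertheless attainable when the total dependence is bounded.

\subsection{Main results}

\begin{definition}[Purified access~\cite{gl}]
An oracle for $p$ is a unitary $U_p$ such that
$U_p\ket0=\sum_{i,j}\sqrt{p_{ij}}\ket{i,j}\ket{\phi_{ij}}$
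for some unknown orthonormal states $\ket{\phi_{ij}}$. A query is one use of $U_p$ or $U_p^\dagger$, possibly controlled. All other computation is free.
\end{definition}

A \emph{kernel} is a real function $U(x,y)$ on a product of two finite probability spaces. The spaces of $W$ carry the measures $p_I$ and $p_J$, and a matrix is regarded as a kernel on uniform spaces. The norms $\|U\|_1$ and $\|U\|_2$ refer to the product measure. Products, adjoints and singular values refer to the operator $g\mapsto\E_yU(\cdot,y)g(y)$. We normalize the \emph{cut norm} as
\[
\|U\|_\square=\max_{|f|,|g|\le1}\bigl|\E\, f(x)U(x,y)g(y)\bigr|\le\min\{\|U\|_1,\|U\|_{\rm op}\}.
\]
To compare kernels on different spaces, couple their row spaces, couple their column spaces, and lift both kernels to the coupled spaces. Lifting preserves all these norms and the nonzero singular values. The \emph{cut distance} $\delta_\square(U,U')$ is the infimum of $\|U-U'\|_\square$ over the couplings. This is the usual pseudometric for comparing tables up to relabeling~\cite{lovasz}.

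The singular values of $W$ are $1=\sigma_0\ge\sigma_1\ge\cdots$. Those after the first are the canonical correlations, and $\sigma_1$ is the maximal correlation. They satisfy
\[
\sum_{s\ge0}\sigma_s^2=\|W\|_2^2=1+\chi^2(p\,\|\,p_I\times p_J).
\]
Throughout, $\log$ has base two and algorithms must succeed with probability at least $2/3$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $K\ge1$ and $0<\epsilon\le1/2$. Given purified access to any $p$ on $[n]\times[m]$ with $\|W\|_2^2\le K$, a quantum algorithm outputs a matrix $B$ with $\delta_\square(W,B)\le\epsilon$ using
\[
O_{K,\epsilon}\!\left(n^{1/2}m^{1/6}(\log n)^{C\log(1/\epsilon)}\right)
\]
queries. The marginals are arbitrary and unknown.
\end{theorem}

The $\alpha$-mixing coefficient is $\alpha(p)=\max_{S,T}|p(S\times T)-p_I(S)p_J(T)|$. Since $W-1$ has zero row and column means, $\alpha(p)=\frac14\|W-1\|_\square$.

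\begin{corollary}\label{cor:measures}
With $O_{K,\epsilon}\bigl(n^{1/2}m^{1/6}(\log n)^{O(\log(K/\epsilon))}\bigr)$ queries, one can estimate the following within additive error $\epsilon$:
\begin{enumerate}
\item[(a)] $\alpha(p)$, if $\|W\|_2^2\le K$;
\item[(b)] all canonical correlations, if $W\le K$ pointwise;
\item[(c)] the mutual information and $\|p-p_I\times p_J\|_1$, if the matrix $(p_{ij})$ has rank at most $K$.
\end{enumerate}
\end{corollary}

Part (c) covers every latent class model with $K$ classes. The next application needs no promise on the input.

\begin{corollary}\label{cor:graphs}
Let a simple graph on $[n]$ be given by quantum queries to an unordered list of its edges, of known length and without repetitions. The homomorphism density of any fixed simple graph can be estimated to any fixed additive accuracy with $n^{2/3}(\log n)^{O(1)}$ queries. Hence every graph property that is testable with a constant number of adjacency queries in the dense model is testable, at fixed accuracy, with $n^{2/3}(\log n)^{O(1)}$ edge-list queries.
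\end{corollary}

Our second theorem shows that the exponent of the logarithm must grow as the accuracy improves.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ such that the following holds for every fixed $\epsilon\le\epsilon_0$ and all sufficiently large $n$. On $[n]\times[n]$, learning $W$ within cut distance $\epsilon$ requires at least
\[
n^{2/3}(\log n)^{c\log(1/\epsilon)}
\]
purified queries. So does estimating any one of $\alpha(p)$, $\sigma_1$, $\|p-p_I\times p_J\|_1$ and the mutual information within $\epsilon$. This holds even if $p$ has rank at most $3$, has known marginals, and satisfies $W\le2$. On the same instances, classical algorithms need $\Omega(n)$ samples.
\end{theorem}

For fixed $K\ge3$ and small fixed $\epsilon$, all these tasks therefore have complexity $n^{2/3}(\log n)^{\Theta(\log(1/\epsilon))}$ on the square. Independence testing has a bound $f(\epsilon)n^{2/3}(\log n)^{C}$ with an absolute exponent $C$~\cite{xiong}. Theorem~\ref{thm:lower} rules out any such bound for measuring dependence. We also show that the promise in Theorem~\ref{thm:upper} cannot be dropped.

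\begin{proposition}\label{prop:promise}
For some absolute constant $\epsilon>0$, estimating $\alpha(p)$ within $\epsilon$ for unrestricted $p$ on $[n]\times[n]$ requires $\Omega(n)$ purified queries.
\end{proposition}

Table~\ref{tab} summarizes the bounds. We do not claim optimality for $m\ll n$, and we do not optimize running time. Our results do not subsume the tester of~\cite{xiong}, which detects $\ell_1$ alternatives and needs no promise.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Task (promise) & Classical samples & Earlier quantum methods & This work\\
\midrule
Independence testing (none) & $\Theta(n)$~\cite{dk} & $\widetilde O(n^{2/3})$~\cite{xiong} & ---\\
Cut learning and $\alpha$ (bounded $\chi^2$) & $\Omega(n)$ & $\widetilde O(n)$ & $n^{2/3}(\log n)^{\Theta(\log1/\epsilon)}$\\
Maximal correlation (bounded $W$) & $\Omega(n)$ & $\widetilde O(n)$ & $n^{2/3}(\log n)^{\Theta(\log1/\epsilon)}$\\
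Mutual information (bounded rank) & $\Omega(n)$ & $\widetilde O(n)$~\cite{gl} & $n^{2/3}(\log n)^{\Theta(\log1/\epsilon)}$\\
$\alpha$ (none) & $\Theta(n)$ & $O(n)$ & $\Omega(n)$\\
\bottomrule
\end{tabular}
\caption{Bounds on $[n]\times[n]$ at small fixed accuracy $\epsilon$.}
\label{tab}
\end{table}

\subsection{Techniques}

Write $U^{[k]}=(UU^*)^kU$. Then $W^{[k]}$ is the dependence kernel of the two ends of a walk that alternates between rows and columns for $2k+1$ steps. Our starting point is that its entries become cheap to estimate once $k$ exceeds $\log\log n$.

To see why, take $m=n$ and uniform marginals. Given $h$ labels, amplitude amplification finds about $Q\sqrt{h/n}$ random neighbors of them in $Q$ queries. Iterating from one label grows a tree whose generation sizes approach $Q^2/n$ after $\log\log n$ steps. Grow one tree from $i$ and another from $j$. The normalized mass of the rectangle spanned by the two sets of leaves approximates $W^{[k]}(i,j)$. This rectangle has mass about $Q^4/n^4$, so estimating it costs $n^2/Q^2$ queries. The two costs agree at $Q=n^{2/3}$.

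It remains to undo the smoothing. Only boundedly many singular values of $W$ exceed $\epsilon$. We construct a polynomial that uses only high powers, fixes these singular values, and has coefficients of size $\epsilon^{-O(\log\log n)}$. This factor is the power of $\log n$ in Theorem~\ref{thm:upper}.

For the lower bound we hide two small tables with equal $\chi^2$-divergence inside a large one. We approximate the oracle by a recording oracle that draws each new sample from the Bayesian prediction given the samples already recorded. The error is controlled by a posterior covariance. The recorded samples form a graph, and we show that its balls remain small up to radius of order $\log\log n$. Beyond that radius, a percolation argument shows that posterior correlations have decayed by a factor $\epsilon^{\Omega(\log\log n)}$.

\subsection{Related works}

Bravyi, Harrow and Hassidim~\cite{bhh} estimated distances by sampling labels and applying amplitude estimation to their masses. Applied to a random subtable of $W$, this approach gives the uncited $\widetilde O(n)$ entries in Table~\ref{tab}. Gily\'en and Li~\cite{gl} gave entropy estimators in the purified model, which yield mutual information in $\widetilde O(\sqrt{nm})$ queries. Canonne, Kothari and O'Donnell~\cite{cko} test uniformity by building a statistic from samples and estimating its mean coherently. The tester of Xiong~\cite{xiong}, which is the closest earlier result, also has two such phases, and so does our procedure for one entry.

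The recursion $h\mapsto Q\sqrt{h/n}$ is the one used to find multicollisions~\cite{hstx,lz}. Comparing two vertices by counting edges between their neighborhoods is the sphere comparison of Abbe and Sandon~\cite{as}. Our cut norm sampling argument is standard in the theory of graph limits~\cite{fk,lovasz}. Gilani et al.~\cite{gwwz} studied quantum algorithms on edge lists and determined the cost of finding fixed-length cycles in graphs of low degree.

The recording method is due to Zhandry~\cite{zhandry} and was extended to product distributions in~\cite{cmsz,hm}. Gilani et al.~\cite{gwwz} adapted it to exclude rare configurations, and Belovs~\cite{belovs} developed a related framework for inputs with hidden types. Kayal et al.~\cite{kmss} obtain quantum lower bounds by matching moments of frequencies. We also use an exponential potential in the spirit of the multiplicative adversary method~\cite{spalek}, and the random-cluster coupling of Edwards and Sokal~\cite{es}. Proposition~\ref{prop:promise} adapts the limited-independence argument of Bogdanov, Obata and Trevisan~\cite{bot}, which Apers et al.~\cite{amss} have used against quantum testers.

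\subsection{Organization}

Section~\ref{sec:learner} describes the learner and its procedure for one smoothed entry. Section~\ref{sec:analysis} proves Theorem~\ref{thm:upper} and both corollaries. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower} and Proposition~\ref{prop:promise}.

\section{The Dependence Learner}\label{sec:learner}

Put $t=1+\lceil\log\log n\rceil$. Apart from drawing ordinary samples, the learner uses the oracle only through the following procedure.

\begin{lemma}\label{lem:entry}
Suppose that $\|W\|_2^2\le K$, $k\ge t$ and $0<\gamma<1/2$. There is a procedure $\mathsf{Entry}(i,j,k,\gamma)$ whose output $\widehat w\ge0$ satisfies
\[
\Pr\bigl[\,|\widehat w-W^{[k]}(i,j)|>\gamma\,\bigr]\le\gamma .
\]
The probability is over $(i,j)\sim p_I\times p_J$ and the execution. On every execution the procedure makes at most $n^{1/2}m^{1/6}\operatorname{poly}(K,k,1/\gamma,\log n)$ queries.
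\end{lemma}

\medskip\noindent\textbf{Algorithm 1 (Dependence learner).}
\begin{enumerate}
\item Set $\eta=\epsilon/8$, $r=\lceil400K/\eta^2\rceil$, $d=2(t+r)+1$, and
\[
\delta=\eta(\eta/2)^{2(t+r)},\qquad L=\lceil500Kd^2/\delta\rceil,\qquad N=\max\{L^7,N_0\},
\]
where $N_0$ is a sufficiently large integer depending only on $K$ and $\epsilon$.
\item Draw independent samples $(i_1,j_1),\dots,(i_N,j_N)$ from $p$.
\item For $t\le k\le t+r$ and $a\ne b$, set
$\widehat A_k(a,b)=\min\{L,\mathsf{Entry}(i_a,j_b,k,L^{-2})\}$. Set $\widehat A_k(a,a)=0$.
\item Output any $N\times N$ matrix $B$ such that $\|B\|_2^2\le200K$ and $\|B^{[k]}-\widehat A_k\|_1\le\delta$ for all $t\le k\le t+r$. If there is none, output the zero matrix.
\end{enumerate}
\medskip

The rest of this section proves Lemma~\ref{lem:entry}. Let $\theta=c_0\gamma^4/K$ for a small absolute constant $c_0$. We use two results of Brassard et al.~\cite{bhmt} about an event of unknown probability $q$ in an experiment that uses $U_p$ once.
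\begin{itemize}
\item \emph{Amplification.} If $q>0$, an outcome conditioned on the event can be sampled exactly with $O(q^{-1/2})$ expected queries.
\item \emph{Estimation.} With $O(M\log(1/\theta))$ queries, one obtains an estimate of $q$ in $[0,1]$ whose error is $O(\sqrt q/M+M^{-2})$, except with probability $\theta$.
\end{itemize}
All expectations in this section include the choice $(i,j)\sim p_I\times p_J$.

\subsection{Growing the sample trees}

Let $\ell=\lceil\frac13\log m\rceil$, $h_0=1$, and $h_s=\lceil1/\theta\rceil\,2^{\ell-\lfloor\ell/2^s\rfloor}$ for $s\ge1$. Each $h_s$ divides $h_{s+1}$. Since $2^k>\ell$,
\begin{equation}\label{eq:sizes}
h:=h_k=\lceil1/\theta\rceil2^\ell,\qquad h_1\ge1/\theta,\qquad h_{s+1}^2/h_s\le2\lceil1/\theta\rceil h .
\end{equation}
We grow two independent trees of depth $k$ whose roots are labeled $i$ and $j$. Each node of generation $s$ has $h_{s+1}/h_s$ children. The children of a node with row label $u$ receive independent column labels from the conditional law of $J$ given $I=u$. Column nodes are treated symmetrically. Every individual label thus has law $p_I$ or $p_J$.

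Consider generation $s$ of one tree. Let $\mu$ be the relevant marginal, let $u_1,\dots,u_{h_s}$ be the labels, and let $c_u$ be the multiplicity of $u$ among them. Define
\[
\Xi=\sum_u\frac{c_u^2}{\mu(u)}=\sum_{a,a'}\frac{\mathbf 1\{u_a=u_{a'}\}}{\mu(u_a)}.
\]
A term with $a=a'$ has mean at most the size $n_\mu\in\{n,m\}$ of the axis. If $a\ne a'$ and their last common ancestor lies $e\ge1$ generations earlier, the mean is the squared $L^2$ norm of the $e$-step kernel. This equals $\sum_{q}\sigma_q^{2e}\le K$. Therefore
\begin{equation}\label{eq:xi}
\E\,\Xi\le h_sn_\mu+h_s^2K .
\end{equation}

The next generation is produced in $h_{s+1}/h_s$ passes, each of which gives one child to every node. During a pass, let $S$ be the set of labels of the nodes still waiting. Sample from $p$ conditioned on the relevant coordinate lying in $S$, and give the other coordinate to one waiting node with the observed label. The order of service depends only on the parent labels observed. Hence the children have exactly the required joint law.

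When $q$ nodes are waiting, the Cauchy--Schwarz inequality gives
\[
\mu(S)\ge\sum_{a\text{ waiting}}\frac{\mu(u_a)}{c_{u_a}}\ge\frac{q^2}{\Xi}.
\]
Summing the amplification cost over $q$, we see that a pass costs $O(\sqrt\Xi\log(2h))$ expected queries. By~\eqref{eq:sizes} and~\eqref{eq:xi}, the expected cost of both trees is
\begin{equation}\label{eq:cost1}
O\bigl(k\log(2h)\sqrt{hn/\theta+h^2K}\bigr).
\end{equation}

The leaves of one tree are rows $u_1,\dots,u_h$, and those of the other are columns $v_1,\dots,v_h$. Put
\[
Z=h^{-2}\sum_{a,b}W(u_a,v_b).
\]
For either parity of $k$ we have $\E[Z\mid i,j]=W^{[k]}(i,j)$. Each pair $(u_a,v_b)$ has law $p_I\times p_J$, so each summand has mean $1$ and second moment at most $K$. Given the roots, the summands at $(a,b)$ and $(a',b')$ are independent unless $a,a'$ or $b,b'$ share an ancestor in generation one. This happens for at most a $2/h_1$ fraction of the indices. Thus
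\begin{equation}\label{eq:err1}
\E\bigl(Z-W^{[k]}(i,j)\bigr)^2\le2K\theta .
\end{equation}

\subsection{Estimating the masses of the leaves}

We treat each tree separately, with $\mu$ the marginal of its leaves. Initially all leaf labels belong to the unresolved set $S$. We run stages $\lambda=1,\frac12,\frac14,\dots$ and stop after the first one with $\lambda\le\theta/n$. The invariant at the start of a stage is that $\mu(u)\le2\lambda$ for all $u\in S$.

Consider the experiment that outputs a sample of $\mu$ with probability $1/2$, a symbol $\star$ with probability $\lambda/2$, and nothing otherwise. Sample it conditioned on $S\cup\{\star\}$ until $\star$ has appeared $R$ times. Let $\widehat\mu(u)$ be $\lambda/R$ times the number of appearances of $u$. If $\widehat\mu(u)\ge3\lambda/4$, keep this estimate and remove $u$ from $S$.

The count of $u$ is a sum of $R$ independent geometric variables of mean $\mu(u)/\lambda\le2$. Bernstein's inequality gives $|\widehat\mu(u)-\mu(u)|\le\theta\lambda/4$ except with probability $2e^{-\Omega(R\theta^2)}$. Choose $R=O(\theta^{-2}\log(hn/\theta))$ so that these bounds hold in all stages for both trees, except with probability $\theta$. They preserve the invariant. They also imply that resolved labels satisfy $|\mu(u)/\widehat\mu(u)-1|\le\theta$, and that labels which are never resolved have mass at most $\theta/n$.

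A stage draws $R(\mu(S)+\lambda)/\lambda$ samples in expectation, and $\mu(S)+\lambda\le3h\lambda$. Its expected cost is therefore $O(R\sqrt{h/\lambda})$. The expected total cost, up to the first inaccurate stage, is
\begin{equation}\label{eq:cost2}
O\bigl(R\sqrt{hn/\theta}\bigr).
\end{equation}

\subsection{Joining the two trees}

Let $F_n=(n/h+K)/\theta$ and $F_m=(m/h+K)/\theta$. For a resolved row label set $f(u)=c_u/(h\widehat\mu(u))$, provided this value is at most $F_n$. Set $f(u)=0$ for all other rows. Define $g$ on columns in the same way, with the cap $F_m$. We will estimate
\[
Z'=\sum_{u,v}p_{uv}f(u)g(v).
\]
Call a row leaf \emph{exceptional} if its label satisfies $\mu(u)\le\theta/n$ or $c_u/(h\mu(u))>F_n/2$. Define exceptional column leaves likewise, using $F_m$. The average of $c_u/(h\mu(u))$ over the leaves is $\Xi/h^2$. By~\eqref{eq:xi} and Markov's inequality, a uniformly chosen leaf is exceptional with probability at most $3\theta$.

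Suppose that the mass estimates are accurate. Then $Z'$ is obtained from $Z$ by multiplying each summand by one factor for each of its two leaves. Each factor lies in $[1-\theta,1+\theta]$, except that it may be zero at an exceptional leaf. Hence $Z'\le4Z$ and
\[
|Z'-Z|\le3\theta Z+h^{-2}\sum_{a,b}W(u_a,v_b)\mathbf 1\{a\text{ or }b\text{ is exceptional}\}.
\]
By Cauchy--Schwarz, the right side has mean at most $3\theta+\sqrt{6K\theta}$.

Now sample $(u,v)\sim p$ and toss a coin of bias $f(u)g(v)/(F_nF_m)$. Apply amplitude estimation to this coin with $M=\lceil\sqrt{F_nF_m}/\theta\rceil$, and multiply the result by $F_nF_m$ to obtain $\widehat w$. Except with probability $\theta$, we have $|\widehat w-Z'|=O(\theta(1+Z))$. Since $h\ge m^{1/3}$, the cost is
\begin{equation}\label{eq:cost3}
O\bigl(Kn^{1/2}m^{1/6}\theta^{-2}\log(1/\theta)\bigr).
\end{equation}

Combine these errors with~\eqref{eq:err1}. Outside an event of probability $2\theta\le\gamma/3$, the total error is bounded by a random variable of mean $O(\sqrt{K\theta})$. For small $c_0$, this variable exceeds $\gamma$ with probability at most $\gamma/3$. Because $h=O(m^{1/3}/\theta)$, each of~\eqref{eq:cost1}, \eqref{eq:cost2} and~\eqref{eq:cost3} has the form stated in the lemma. We abort and return zero if the number of queries exceeds $3/\gamma$ times their sum. This adds at most $\gamma/3$ to the failure probability and proves Lemma~\ref{lem:entry}.\hfill$\square$

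\section{Analysis of the Dependence Learner}\label{sec:analysis}

\subsection{Correctness}

We first show that a few high powers determine a kernel of bounded $L^2$ norm.

\begin{lemma}\label{lem:invert}
Let $0<\eta\le1$ and let $t,r\ge1$ be integers. If $A$ and $B$ are kernels on the same spaces with $\|A\|_2^2+\|B\|_2^2\le r\eta^2$, then
\[
\|A-B\|_\square\le2\eta+(2/\eta)^{2(t+r)}\max_{t\le k\le t+r}\|A^{[k]}-B^{[k]}\|_1 .
\]
\end{lemma}

\begin{proof}
Together, $A$ and $B$ have at most $r$ singular values $\sigma>\eta$. Let $P(y)=\prod(1-y/\sigma^2)$, where the product runs over these values. Let $S$ be the Taylor polynomial of $1/P$ at zero of degree $t-1$. Then
\[
1-P(y)S(y)=\sum_{k=t}^{t+r}c_ky^k
\]
for some real $c_k$. All Taylor coefficients of $1/P$ are nonnegative, so $0\le PS\le1$ on $[0,\eta^2]$.

The kernel $A-\sum_kc_kA^{[k]}$ arises from $A$ by replacing each singular value $\sigma$ with $\sigma P(\sigma^2)S(\sigma^2)$. This is zero if $\sigma>\eta$ and lies in $[0,\eta]$ otherwise. The kernel therefore has operator norm at most $\eta$, and the same holds with $B$ in place of $A$. It follows that
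\[
\|A-B\|_\square\le2\eta+\sum_k|c_k|\,\|A^{[k]}-B^{[k]}\|_1 .
\]
The absolute values of the coefficients of $P$ sum to at most $(2/\eta^2)^r$. Those of $S$ sum to at most $\sum_{k<t}\binom{k+r-1}{k}\eta^{-2k}\le2^{t+r}\eta^{-2t}$. Hence $\sum_k|c_k|\le(2/\eta)^{2(t+r)}$.
\end{proof}

In the remaining argument we use only that the pairs $(i_a,j_a)$ are i.i.d.\ with marginals $p_I$ and $p_J$. For a kernel $U$, let $U|_N$ be its matrix of values at the sampled labels. Set
\[
V=\min\{W,L\},\qquad A=V|_N .
\]
We show that $A$ is a valid choice in Step 4, and then that $A$ is close to $W$.

\emph{Powers of the subtable.}
Let $V_1=V$, $V_2=V^*V$, $V_3=VV^*V$, and so on. Define $A_s$ from $A$ in the same way. All row and column means of $V$ are at most one, so $0\le V_s\le L$. Consider the event that
\begin{itemize}
\item all row and column means of $A$ are at most $1+1/L$, and
\item for each $s<d$, multiplying $V_s|_N$ on the left by $A$ or $A^*$, according to parity, gives $V_{s+1}|_N$ within $1/L$ in every entry.
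\end{itemize}
Each of these $O(dN^2)$ conditions concerns an average of $N$ terms in $[0,L^2]$. Condition on the at most two samples that index the entry. The other terms are then independent and have the desired mean, and the conditioned terms shift the average by at most $2L^2/N$. By Hoeffding's inequality, each condition fails with probability at most $2e^{-\Omega(N/L^6)}\le2e^{-\Omega(N^{1/7})}$. Since $d\le N$, the event has probability at least $0.99$ when $N_0$ is large.

On this event the errors $e_s=\|A_s-V_s|_N\|_\infty$ satisfy $e_1=0$ and $e_{s+1}\le(1+1/L)e_s+1/L$. Therefore
\begin{equation}\label{eq:powers}
\bigl\|A^{[k]}-V^{[k]}|_N\bigr\|_\infty\le2d/L\qquad(k\le t+r).
\end{equation}

\emph{Feasibility of the subtable.}
We have $\|W-V\|_1\le K/L$. Multiplication by a nonnegative kernel whose row and column means are at most one does not increase the $L^1$ norm. Replacing one factor at a time gives $\|W^{[k]}-V^{[k]}\|_1\le dK/L$. For $a\ne b$, the pair $(i_a,j_b)$ has law $p_I\times p_J$. Lemma~\ref{lem:entry} with $\gamma=L^{-2}$ thus yields
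\[
\E\bigl\|\widehat A_k-V^{[k]}|_N\bigr\|_1\le\gamma+L\gamma+dK/L+L/N\le4dK/L,
\]
where $L/N$ accounts for the diagonal. Sum over $k$, apply Markov's inequality, and use~\eqref{eq:powers}. With probability at least $0.98$, all $t\le k\le t+r$ satisfy
\[
\|\widehat A_k-A^{[k]}\|_1\le400d^2K/L+2d/L\le\delta .
\]
Moreover, $\E\|A\|_2^2\le K+L^2/N\le2K$. So $A$ is a valid choice in Step 4 with probability at least $0.97$. In that case Lemma~\ref{lem:invert} shows that the output satisfies
\begin{equation}\label{eq:AB}
\|A-B\|_\square\le2\eta+2\delta(2/\eta)^{2(t+r)}=\epsilon/2 .
\end{equation}

\emph{Distance from the subtable to $W$.}
Every kernel $U$ satisfies
\begin{equation}\label{eq:c4}
\|U\|_\square^4\le\|U\|_{\rm op}^4\le\tr\bigl((UU^*)^2\bigr)\le\|U\|_\infty^3\|U\|_\square .
\end{equation}
For the last inequality, write the trace as $\E\,U(x,y)U(x,y')U(x',y)U(x',y')$ and fix $x',y'$.

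Let $L_0=1000K/\epsilon\le L$ and $U=\min\{W,L_0\}$. Then $\|W-U\|_1\le K/L_0$ and $\E\|A-U|_N\|_1\le K/L_0+L/N$. We use the weak regularity lemma~\cite{fk,lovasz}: for each $\beta>0$, the rows and the columns can each be partitioned into at most $q(\beta)$ classes so that the kernel $S$ of block averages of $U$ satisfies $\|U-S\|_\square\le\beta L_0$.

Put $R=U-S$. In the trace in~\eqref{eq:c4} for $R|_N$, all but a $6/N$ fraction of the terms involve four distinct samples. Hence $\E\|R|_N\|_\square^4\le L_0^4(\beta+12/N)$. Coupling the empirical class frequencies with the true ones gives $\E\,\delta_\square(S,S|_N)\le L_0\sqrt{q(\beta)/N}$. Altogether,
\[
\E\,\delta_\square(W,A)\le\frac{2K}{L_0}+\frac LN+L_0\Bigl(\beta+(\beta+12/N)^{1/4}+\sqrt{q(\beta)/N}\Bigr).
\]
Note that $L/N\le N^{-6/7}$. We can therefore choose $\beta$ and then $N_0$, both depending only on $K$ and $\epsilon$, so that this bound is at most $\epsilon/100$. Then $\delta_\square(W,A)\le\epsilon/2$ with probability at least $0.98$. Together with~\eqref{eq:AB}, this gives $\delta_\square(W,B)\le\epsilon$ with probability at least $0.95$.

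\subsection{Query Complexity}

The learner draws $N$ samples and calls $\mathsf{Entry}$ at most $dN^2$ times. Its cost is $n^{1/2}m^{1/6}$ times a polynomial in $N$ and $\log n$ whose degree is an absolute constant. Since $t\le\log\log n+2$,
\[
L=O_{K,\epsilon}\bigl(t^2(16/\epsilon)^{2t}\bigr)=O_{K,\epsilon}\bigl(t^2(\log n)^{2\log(16/\epsilon)}\bigr),\qquad N=O_{K,\epsilon}(L^7).
\]
This completes the proof of Theorem~\ref{thm:upper}.\hfill$\square$

\subsection{Dependence measures and edge lists}

\begin{proof}[Proof of Corollary~\ref{cor:measures}]
Each promise implies $\|W\|_2^2\le K$, because $\E W=1$ and all singular values of $W$ are at most one. Run the learner at an accuracy $\epsilon'$ that is a suitable fixed power of $\epsilon/K$. For (a), output $\frac14\|B-1\|_\square$.

For (b) and (c), choose any dependence kernel $W'$ that satisfies the promise and has $\delta_\square(W',B)\le\epsilon'$. Output the values of the desired quantities for $W'$. If the learner succeeds, such a kernel exists, and $U=W-W'$ has cut norm at most $3\epsilon'$ under some coupling. In case (b), inequality~\eqref{eq:c4} shows that corresponding singular values differ by at most $\|U\|_{\rm op}\le(3K^3\epsilon')^{1/4}$.

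In case (c), $U$ has rank at most $2K$. Auerbach's lemma gives a basis $g_s$ of its row space with $\|g_s\|_1=1$ whose dual functionals have norm one. Extend these functionals to functions $\varphi_s$ bounded by one. Then $U(x,y)=\sum_s(U\varphi_s)(x)g_s(y)$, and so
\[
\|U\|_1\le2K\|U\|_\square\le6K\epsilon' .
\]
This controls the error in $\|p-p_I\times p_J\|_1=\|W-1\|_1$. The mutual information is $\E\,W\ln W$, and $|x\ln x-y\ln y|=O(|x-y|^{1/2}(1+x+y))$ for $x,y\ge0$. By Cauchy--Schwarz its error is $O(\sqrt{K\|U\|_1})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graphs}]
Let $G$ be the adjacency matrix and put $Z=n^2+\sum_{u,v}G_{uv}$. A constant number of list queries implements an oracle for $p_{uv}=(1+G_{uv})/Z$. With $\varphi(u)=np_I(u)\in[1/2,2]$, we have
\[
W\le4,\qquad G_{uv}=(Z/n^2)\varphi(u)\varphi(v)W(u,v)-1 .
\]
Run the learner with $i_a\sim p_I$ and $j_a=i_a$, as its analysis permits. Here $A=W|_N$. Estimate every $\varphi(i_a)$ within $\epsilon$, at a cost of $\widetilde O(\sqrt n)$ queries each. By~\eqref{eq:AB}, we then know $G|_N$ within $O(\epsilon)$ in cut norm. Let $G'$ be a symmetric matrix with entries in $[0,1]$ that is nearest to this estimate in cut norm.

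The homomorphism density of a simple graph $H$ equals
\[
\E\prod_{x\in V(H)}\varphi(u_x)^{-1}\prod_{xy\in E(H)}G_{u_xu_y},
\]
where the $u_x$ are independent with law $p_I$. Averaging over the sampled labels instead introduces an expected error $O_H(N^{-1/2})$. Now substitute the estimates of $\varphi$, and replace $G|_N$ by $G'$ one edge of $H$ at a time. Each replacement costs $O_H(\epsilon)$. Indeed, once the other vertices are fixed, every remaining factor is bounded and depends on at most one endpoint of that edge. This proves the first claim.

By inclusion--exclusion, finitely many such densities approximate the law of the subgraph induced by a fixed number of random vertices. Goldreich and Trevisan~\cite{gt} showed that a constant-query tester can be assumed to decide from such a subgraph. We can therefore estimate its acceptance probability.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

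The auxiliary notation in this section is independent of that in Sections~\ref{sec:learner} and~\ref{sec:analysis}. We fix $\epsilon$ and let $n$ tend to infinity.

\subsection{The hard distributions}

Let $\nu=\lfloor n/4\rfloor$ and $\eta=4\epsilon^{1/4}$. For $s\in\mathbb Z_2^2$, define
\[
h_0(s)=\tfrac12\bigl((-1)^{s_1}+(-1)^{s_2}\bigr),\qquad h_1(s)=\tfrac1{\sqrt2}(-1)^{s_1}.
\]
Both functions are bounded by one and have mean zero and mean square $1/2$. Take $\nu$ row vertices and $\nu$ column vertices. A label consists of a vertex and an element of $\mathbb Z_2^2$, so the set $\mathcal Z$ of outcomes has size $16\nu^2$. Give each vertex $w$ an independent, uniformly random permutation $x_w$ of $\mathbb Z_2^2$. Under hypothesis $b\in\{0,1\}$, the outcome $z=((u,s),(v,s'))$ has probability
\[
p_x(z)=\frac{1+\eta H_z(x)}{16\nu^2},\qquad H_z(x)=h_b\bigl(x_u(s)+x_v(s')\bigr).
\]
The marginals are uniform, the rank is at most $3$, and $W=1+\eta H\le2$. Each of $\sigma_1$, $4\alpha$ and $\|p-p_I\times p_J\|_1$ equals $\eta/2$ for $b=0$ and $\eta/\sqrt2$ for $b=1$. The mutual information is $\sum_{k\ge1}\eta^{2k}\E h_b^{2k}/(2k(2k-1))$, and its two values differ by at least $\eta^4/48$. For small $\epsilon$, all four gaps exceed $2\epsilon$. Every task in Theorem~\ref{thm:lower} therefore determines $b$.

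A collection $D$ of outcomes defines a bipartite multigraph $\Gamma_D$ on the vertices, with one edge $uv$ for each outcome. Averaging $H_z$ over either endpoint's permutation gives zero. If $\Gamma_D$ is a forest, removing leaves one at a time shows that $\E_x\prod_{z\in D}(1+\eta H_z)=1$ under both hypotheses. The graph of $c'\nu$ ordinary samples has at most $\sum_{k\ge1}(c')^{2k}$ cycles in expectation. Taking $c'$ small proves the classical lower bound.

For the quantum bound, choose $\epsilon_0$ so that $a:=\log(1/(4\eta))\ge72$. Put
\[
\ell=\log\nu,\qquad \Lambda=\ell^{a/36-1},\qquad T=\Lambda\nu^{2/3}.
\]
We show that $T/2$ queries do not suffice to determine $b$. Since $\Lambda\ge\ell^{a/72}$ and $a=\frac14\log(1/\epsilon)-4$, this will prove Theorem~\ref{thm:lower}.

\subsection{A recording oracle based on the posterior}

Let $z_1,\dots,z_M$ be independent samples from $p_x$. One read of this list prepares $M^{-1/2}\sum_k\ket{z_k}\ket k$, which purifies the empirical distribution. As $M\to\infty$, the operator distance from this preparation to an exact oracle for $p_x$ tends to zero in probability. It is therefore enough to show, uniformly in $M$, that $T/2$ reads of the list give advantage $o(1)$.

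We represent the list as in~\cite{zhandry,cmsz}. A hidden register holds the uniform superposition over $x$, and each of $M$ cells starts in an additional state $\ket\perp$. For a distribution $P$ on $\mathcal Z$, let
\[
\ket P=\sum_z\sqrt{P(z)}\ket z,\qquad \ket{\Delta_P}=\ket\perp-\ket P,\qquad F_P=I-\ket{\Delta_P}\bra{\Delta_P}.
\]
The reflection $F_P$ exchanges $\ket\perp$ and $\ket P$. Let $F$ apply $F_{p_x}$ to the addressed cell. A read is simulated exactly by applying $F$, adding the content of the cell to the response register, and applying $F$ again. The execution thus contains at most $T$ applications of $F$. The unitaries between them act trivially on $x$ and use the cells only as controls.

A \emph{database} $D$ is a basis state of the cells, and its entries are the contents other than $\perp$. Let $\pi_D(x)\propto\prod_{z\in D}p_x(z)$ be the posterior, and write $\E_D$ and $\Var_D$ for its mean and variance. The predictive distribution is $P_D(z)=\E_Dp_x(z)$. It gives each outcome probability at least $1/(32\nu^2)$ and each vertex pair probability at most $2/\nu^2$.

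Let $\widetilde F$ apply $F_{P_D}$ to the addressed cell, where $D$ is the content of the \emph{other} cells. This unitary needs no hidden register. To compare it with $F$, we use the isometry
\[
\mathcal J\ket D=\ket D\sum_x\sqrt{\pi_D(x)}\ket x .
\]
It commutes with the intermediate unitaries and does not change the output distribution. By the \emph{block} of $D$ we mean the subspace in which the address is fixed and the other cells contain $D$. All the operators above respect the decomposition into blocks.

\begin{lemma}\label{lem:posterior}
Suppose that $\Var_D(\sum_zc_zH_z)\le\Psi\sum_z|c_z|^2$ for all complex vectors $c$. Then $\|F\mathcal J-\mathcal J\widetilde F\|\le\sqrt\Psi/\nu$ on the block of $D$.
\end{lemma}

\begin{proof}
Bayes' rule gives $\pi_{D+z}(x)=\pi_D(x)p_x(z)/P_D(z)$. Omitting the other cells from the notation, we obtain $\mathcal J\ket{P_D}=\sum_x\sqrt{\pi_D(x)}\ket{p_x}\ket x$. Hence the two operators agree on $\ket\perp$ and on $\ket{P_D}$.

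Let $\ket c=\sum_zc_z\ket z$ be a unit vector orthogonal to both. It is fixed by $\widetilde F$, and
\[
(F-I)\mathcal J\ket c=\sum_x\sqrt{\pi_D(x)}\,Y(x)\ket{\Delta_{p_x}}\ket x,\qquad Y(x)=\sum_z\frac{c_zp_x(z)}{\sqrt{P_D(z)}} .
\]
We have $\E_DY=\langle P_D|c\rangle=0$. The squared norm of this vector is therefore
\[
2\Var_DY\le2\Bigl(\frac{\eta}{16\nu^2}\Bigr)^2\cdot32\nu^2\,\Psi\le\Psi/\nu^2 .\qedhere
\]
\end{proof}

\subsection{The shape of the recorded graph}

Define
\[
\kappa=(100\ell T)^2/\nu=10^4\ell^2\Lambda^2\nu^{1/3},\qquad X=25T\kappa/\nu=\Theta(\ell^2\Lambda^3),
\]
\[
J=\lceil\log\ell\rceil,\qquad R=\lfloor\tfrac14\log\ell\rfloor,\qquad S_j=\kappa(\nu/\kappa)^{2^{-j}},\qquad\beta_k=\kappa^{1-2^{-k}},\qquad\beta=\beta_{2R}.
\]
Then $S_{j+1}=\sqrt{\kappa S_j}$ and $\beta_{k+1}=\sqrt{\kappa\beta_k}$. We also have $S_2=\nu^{1/2+o(1)}$, $S_J\le2\kappa$, and $\beta\le\kappa2^{-\sqrt\ell/3}$.

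Call a database \emph{good} if it has at most $T$ entries and its graph satisfies the following conditions.
\begin{enumerate}
\item[(G1)] For $1\le j\le J$, at most $S_j$ vertices lie in components with at least $2^j$ vertices.
\item[(G2)] For $0\le k\le2R$, every ball of radius $k$ has at most $\beta_k$ vertices.
\item[(G3)] The cycle rank is at most $X$. This is the number of edges, counted with multiplicity, minus the number of vertices plus the number of components.
\item[(G4)] All edge multiplicities are at most two, and the underlying simple graph has girth greater than $2R$.
\end{enumerate}
Deleting an entry preserves goodness. Call a component \emph{large} if it has at least $2^J$ vertices, and \emph{small} otherwise. In a good database the large components contain at most $2\kappa$ vertices in total, and each small component has fewer than $2\ell$ vertices.

All error terms will be bounded by means of
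\[
\Phi=\ell(S_2+\kappa+X)+\kappa\beta+\kappa^2X(4\eta)^R .
\]
We claim that
\begin{equation}\label{eq:phi}
T^2\Phi/\nu^2=o(1).
\end{equation}
The first term of $\Phi$ contributes $\nu^{-1/6+o(1)}$. The second contributes at most a fixed power of $\ell$ times $2^{-\sqrt\ell/3}$. The third contributes $O_\eta(\ell^6\Lambda^9\ell^{-a/4})=O_\eta(\ell^{-3})$.

Let $\Pi$ be the projection onto good databases. The \emph{truncated execution} has no hidden register and uses $\Pi\widetilde F$ in place of each $F$.

\begin{lemma}\label{lem:good}
Under either hypothesis, the norms of the vectors removed by $\Pi$ during the truncated execution sum to $o(1)$.
\end{lemma}

\begin{proof}
Let $\phi$ be a real function of databases. Suppose that for every good $D$ the increments $\phi(D+z)-\phi(D)$ lie in $[0,\mathsf b]$ and have mean square at most $\mathsf s^2$ for $z\sim P_D$. Let $E$ be the diagonal operator $e^{\phi/\mathsf b}$. On the block of $D$, normalize $E$ so that it fixes $\ket\perp$, and write $\Delta=\Delta_{P_D}$. Then
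\[
\|E\Delta-\Delta\|\le2\mathsf s/\mathsf b,\qquad\|E^{-1}\Delta-\Delta\|\le\mathsf s/\mathsf b,\qquad\|E^{-1}\Delta\|\le\|\Delta\|=\sqrt2 .
\]
Hence $\|E\widetilde FE^{-1}\|\le1+6\mathsf s/\mathsf b$ on that block. The operator $E$ commutes with $\Pi$ and with the intermediate unitaries, and only blocks with good $D$ occur. It follows that the state $\psi$ just before any projection satisfies $\|E\psi\|\le e^{(\phi(\varnothing)+6T\mathsf s)/\mathsf b}$. The part of $\psi$ on which
\begin{equation}\label{eq:threshold}
\phi>\phi(\varnothing)+6T\mathsf s+10\ell\,\mathsf b
\end{equation}
therefore has norm at most $\nu^{-10}$. We apply this to the quantities in (G1)--(G3).

\emph{Components.} Each step adds at most one entry, so the bound on the number of entries and the case $j=1$ of (G1) hold automatically. A new edge raises the count at level $j+1\le J$ by at most $\mathsf b=4\ell$. It raises this count only if it touches a component with at least $2^j$ vertices, which has probability at most $2S_j/\nu$. Take $\mathsf s=4\ell\sqrt{2S_j/\nu}$. The threshold in~\eqref{eq:threshold} is then at most $0.34\,S_{j+1}+40\ell^2\le S_{j+1}$.

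\emph{Balls.} Fix a center $w$ and a radius $1\le k\le2R$. Suppose that a new edge $uv$ enlarges this ball, and let $u$ be the endpoint that was nearer to $w$. Then $u$ was within distance $k-1$ of $w$, and every added vertex was within distance $k-1$ of $v$. The increment is thus at most $\mathsf b=\beta_{k-1}$, and it is at most $2\ell$ if $v$ lay in a small component. Since $\kappa\beta^2\le\nu$ for large $\nu$, its mean square is at most
\[
\frac{2\beta_{k-1}}{\nu^2}\bigl(4\ell^2\nu+2\kappa\beta^2\bigr)\le\frac{12\ell^2\beta_{k-1}}{\nu}.
\]
The threshold is at most $1+0.21\beta_k+10\ell\beta_{k-1}$. This is at most $\beta_k$, because $\ell\beta_{k-1}/\beta_k\le\ell\sqrt{\beta/\kappa}=o(1)$.

\emph{Cycle rank.} The increment is one if both endpoints lie in the same component, and zero otherwise. There are at most $4\ell T+4\kappa^2\le5\kappa^2$ such pairs. With $\mathsf b=1$ and $\mathsf s=4\kappa/\nu$, the threshold is at most $X$.

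We have used $O(\nu\ell)$ functions, and there are at most $T$ steps. The total norm removed because of (G1)--(G3) is therefore $o(1)$.

\emph{Short cycles.} An edge that breaks (G4) joins either a doubled pair or a nonadjacent pair at distance at most $2R$. A pair of the second kind has odd distance at least three, so its component has at least four vertices. There are at most $X+2\ell S_2+2\kappa\beta=O(\Phi)$ pairs of the two kinds. The projection of $\Delta_{P_D}$ onto the corresponding outcomes has norm $O(\sqrt\Phi/\nu)$. The norm removed in one step has the same bound, and~\eqref{eq:phi} completes the proof.
\end{proof}

\subsection{Decay of posterior correlations}

\begin{lemma}\label{lem:decay}
Let $D$ be good. Under either hypothesis, $\Var_D(\sum_zc_zH_z)=O(\Phi)$ for every unit vector $c$. Moreover, with superscripts denoting the hypothesis,
\[
\sum_z\bigl(\E_D^0H_z^0-\E_D^1H_z^1\bigr)^2=O(\Phi).
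\]
\end{lemma}

\begin{proof}
Write $1+\eta H_z=(1-\eta)+\eta(1+H_z)$. Extend the posterior by a set $\omega$ of \emph{open} entries, giving the pair $(x,\omega)$ the weight
\[
\prod_{z\in D\setminus\omega}(1-\eta)\prod_{z\in\omega}\eta\bigl(1+H_z(x)\bigr).
\]
Given $x$, the entries are open independently, each with probability at most $2\eta$. A \emph{cluster} is a component of the graph of open edges, and $w\leftrightarrow w'$ means that $w$ and $w'$ lie in one cluster. Given $\omega$, the law of $x$ is invariant under a \emph{shift} of any cluster, which adds one element of $\mathbb Z_2^2$ to the values of all its permutations. Indeed, the two additions cancel on each open edge.

\emph{Connection probabilities.} Let $w,w'$ lie in one component at distance greater than $2R$. Consider the union of all simple paths between them in the underlying simple graph. It is connected, has cycle rank at most $X$, and has no vertex of degree one except possibly $w$ and $w'$. Its degrees therefore satisfy $\sum_y(\deg y-2)_+\le2X$. By (G4), the initial segments of length $R$ of these paths form a tree. This tree has at most $2X+2$ leaves. Each segment is open with probability at most $(4\eta)^R$, since multiplicities are at most two. Hence
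\[
\Pr[w\leftrightarrow w']\le(2X+2)(4\eta)^R .
\]
Every component has at most $2\kappa$ vertices. By (G2), the cluster of any vertex has expected size at most
\[
\chi:=\beta+2\kappa(2X+2)(4\eta)^R=O(\Phi/\kappa).
\]
Treating small and large components separately, we obtain
\begin{equation}\label{eq:pairs}
\sum_{(u,v)\text{ nonadjacent}}\Pr[u\leftrightarrow v]\le2\ell S_2+2\kappa\chi=O(\Phi),
\end{equation}
where $u$ ranges over row vertices and $v$ over column vertices.

\emph{Variance.} Call an outcome \emph{adjacent} if its two vertices are adjacent in $\Gamma_D$. We split $\sum_zc_zH_z$ into three parts and bound each one.

The first part consists of the adjacent outcomes. Distinct components are independent under the posterior, and each supports at most $16(2\kappa+X)$ adjacent outcomes. Applying Cauchy--Schwarz within each component bounds the variance of this part by $16(2\kappa+X)$.

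The second part consists of the nonadjacent outcomes with $u\leftrightarrow v$. Its second moment is $O(\Phi)$ by Cauchy--Schwarz and~\eqref{eq:pairs}.

For the third part, condition on $\omega$ and group the remaining outcomes by the unordered pair $\{C,C'\}$ of clusters that contain their vertices. The sum over a group averages to zero under shifts of either of its clusters. Of any two distinct groups, one involves a cluster that the other does not. The group sums are therefore orthogonal. A group has at most $16|C||C'|$ outcomes. Writing $C(u)$ for the cluster of $u$, we bound the second moment of this part by
\[
16\sum_z|c_z|^2\,\E\,|C(u)|\,|C(v)|\le32\kappa\chi=O(\Phi).
\]
This proves the first claim.

\emph{Means.} Shift invariance gives $|\E_DH_z|\le\Pr[u\leftrightarrow v]$. By~\eqref{eq:pairs}, the nonadjacent outcomes contribute $O(\Phi)$ to the sum in the second claim. At most $X$ components contain a cycle or a double edge. Together they have at most $2\ell X+2\kappa+X$ edges, so their adjacent outcomes also contribute $O(\Phi)$.

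Any remaining outcome $z$ has the same vertices $u,v$ as a unique entry $z'$ of a tree component. Removing leaves shows that the posterior of $(x_u,x_v)$ has density $1+\eta H_{z'}$ with respect to the uniform law. Let $e\in\{0,1,2\}$ be the number of labels in which $z$ and $z'$ differ. Given one value of a uniform permutation, its value at another point is uniform on the other three elements. Since $h_b$ has mean zero,
\[
\E_DH_z=\eta\,\E_x[H_zH_{z'}]=\eta\,(-1/3)^e\,\E h_b^2 .
\]
This is the same under both hypotheses, so these outcomes contribute nothing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a hypothesis and compare the true execution, step by step, with the image under $\mathcal J$ of the truncated execution. By Lemmas~\ref{lem:posterior}--\ref{lem:decay}, the final states are within $O(T\sqrt\Phi/\nu)+o(1)$ of each other.

Next compare the truncated executions for $b=0$ and $b=1$. They use the same projection and the same intermediate unitaries. For good $D$, Lemma~\ref{lem:decay} gives
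\[
\bigl\|\ket{P_D^0}-\ket{P_D^1}\bigr\|^2\le\sum_z\frac{(P_D^0(z)-P_D^1(z))^2}{P_D^0(z)}=O(\Phi/\nu^2).
\]
Their reflections thus differ by $O(\sqrt\Phi/\nu)$ on every block that occurs, and their final states differ by $O(T\sqrt\Phi/\nu)$. By~\eqref{eq:phi}, all these errors tend to zero. The acceptance probabilities under the two hypotheses therefore differ by $o(1)$.
\end{proof}

\subsection{Necessity of a promise}

\begin{proof}[Proof of Proposition~\ref{prop:promise}]
Let $C$ be a large integer constant and $N=\lfloor n/(8C)\rfloor$. For each $e\in[CN]$, choose variables $v_{e,1},\dots,v_{e,4}\in[N]$ independently and uniformly. A string $b\in\{\pm1\}^{CN}$ defines a distribution as follows. Choose $e$, $y\in\{\pm1\}^3$ and $k\in[4]$ uniformly, put $s=(y_1,y_2,y_3,-b_ey_1y_2y_3)$, and output
\[
I=(v_{e,k},s_k),\qquad J=(e,y).
\]
If the random seed is retained, a purified query costs $O(1)$ queries to $b$. Recall that $4\alpha=\max_f\E\,\bigl|\E[f(I)\mid J]-\E f(I)\bigr|$, where $f$ takes values in $\{\pm1\}$.

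First let $b_e=\prod_kx_{v_{e,k}}$ for a uniform $x\in\{\pm1\}^N$, and take $f(v,s)=sx_v$. Then $\E f(I)=0$. The four values of $f$ associated with any column have product $-1$, so their average is $\pm1/2$. Thus $4\alpha\ge1/2$.

Now let $b$ be uniform. Fix $f$, and let $\mu$ be its mean under the uniform law on rows. Over the random construction, the four rows associated with a uniformly chosen $y$ are independent and uniform for each $e$. The average of $f$ over them deviates from $\mu$ by at most $\frac12\sqrt{1-\mu^2}$ in expectation, and by exactly $3/8$ when $\mu=0$. By continuity in $\mu$, the expected deviation is at most $1/2-2c'$ for an absolute $c'>0$. Apply Hoeffding's inequality over $e$ both to this deviation and to $\E f(I)$, and take a union bound over the $2^{2N}$ functions $f$. For large $C$, this gives $4\alpha\le1/2-c'$ with probability $1-o(1)$.

Finally, consider the sets of $q$ indices $e$ whose tuples together contain every variable an even number of times. By pairing the $4q$ positions, we bound their expected number by
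\[
\binom{CN}{q}(4q/N)^{2q}\le(48Cq/N)^q .
\]
The sum over $1\le q\le N/(96C)$ is $o(1)$. We may therefore fix tuples for which no such set exists and for which $4\alpha\le1/2-c'$ holds for at least $99\%$ of the strings $b$. The first distribution on $b$ then agrees with the uniform one on all polynomials of degree at most $N/(96C)$. The acceptance probability of an algorithm that makes $Q$ purified queries is a polynomial in $b$ of degree $O(Q)$~\cite{bbcmw}. Hence estimating $\alpha$ within $c'/10$ requires $Q=\Omega(n)$.
\end{proof}

\end{document}
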